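# A SHORT PROOF OF THE CHEN–XIANG PERTURBATION BOUNDS FOR P-MATRIX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xiang bounded the change in the solution of a P-matrix linear complementarity problem (LCP) by means of a constant $\beta(M)$, defined as a maximum over a family of inverse matrices. We observe that $\beta(M)$ is the least constant for which the inequalities $z_i(Mz)_i\le z_iw_i$, $i=1,\dots,n$, imply $\|z\|\le\beta(M)\|w\|$. Their perturbation theorem then follows from the triangle inequality, with the same constants and on the same neighborhood of $M$. The observation also gives short proofs of their relative bound, of the comparison with the Mathias–Pang constant, and of the estimates of $\beta(M)$ for H-matrices with positive diagonals and, in the 2-norm, for symmetric positive definite matrices.

**Key words.** Perturbation bounds, P-matrix, linear complementarity problems

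**AMS subject classifications.** 90C33, 65G50

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with

$$x\ge0,\qquad Mx+q\ge0,\qquad x\circ(Mx+q)=0,$$

where $\circ$ is the componentwise product. A P-matrix is a square matrix whose principal minors are all positive. We use two classical facts about this class. First, $M$ is a P-matrix if and only if

$$z\circ Mz\le0\quad\Longrightarrow\quad z=0, \tag{1.1}$$

see [4]. Second, if $M$ is a P-matrix, then LCP$(M,q)$ has exactly one solution for every $q$ [3, 8]. This second fact is needed only to introduce the notation $x(M,q)$ for that solution.

Mathias and Pang [7] based their error analysis for a P-matrix $M$ on the positive number

$$c(M)=\min_{\|z\|_\infty=1}\ \max_{i}\ z_i(Mz)_i .$$

Its reciprocal is a Lipschitz constant of $x(M,\cdot)$ in the $\infty$-norm [3, Lemma 7.3.10]. Chen and Xiang [1] replaced $1/c(M)$ by

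$$\beta(M)=\max_{d\in[0,1]^n}\|(I-D+DM)^{-1}D\|,\qquad D=\operatorname{diag}(d).$$

Their main result [1, Theorem 2.8] is the following. Let $M$ be a P-matrix, let $0\le\eta<1$, and put

$$\mathcal M=\{A\mid \beta(M)\|M-A\|\le\eta\},\qquad \alpha=\frac{\beta(M)}{1-\eta}. \tag{1.2}$$

Then $\mathcal M$ consists of P-matrices, and for all $A,B\in\mathcal M$ and $q,b\in R^n$,

$$\|x(M,q)-x(M,b)\|\le\beta(M)\|q-b\|, \tag{1.3}$$

$$\|x(A,q)-x(B,b)\|\le\alpha^2\|(-b)_+\|\,\|A-B\|+\alpha\|q-b\|. \tag{1.4}$$

They also derived a relative bound, and established the following properties.

- For a P-matrix, $\beta_\infty(M)\le1/c(M)$.
- For an H-matrix with positive diagonals, $\beta(M)\le\|\tilde M^{-1}\|$, with equality for an M-matrix.
- For a symmetric positive definite matrix, $\beta_2(M)=\|M^{-1}\|_2$.

The proof of (1.3) and (1.4) in [1] has three ingredients. It linearizes the function $\min$ by a divided difference with three cases. It invokes, in both directions, the lemma of Gabriel and Moré [5] that $A$ is a P-matrix exactly when all the matrices $I-D+DA$ are nonsingular. Finally, it factors $I-D+DA$ and applies the Banach perturbation lemma to bound $\beta(A)$. The three properties are then proved by separate matrix arguments, each involving a limit from nonsingular $D$.

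The later proofs known to us keep this plan. Wu and Li [9] linearize the absolute value in place of $\min$ and quote the bound on $\beta(A)$ from [1]. Wu, Li and Wang [10] extend the linearization and the factorization to the extended vertical LCP.

In this paper, we work instead with the *sign inequality*

$$z\circ Mz\le z\circ w. \tag{1.5}$$

A scalar computation shows that $\beta(M)$ is the best constant in the estimate of $\|z\|$ by $\|w\|$ under (1.5). After that step, the matrices $D$ and $(I-D+DM)^{-1}$ play no further part in the bounds, because a perturbation of $M$ can simply be moved into $w$. The complete proof of (1.3) and (1.4) consists of Lemma 2.1 and the proof of Theorem 2.5. Each of the three properties is read off from (1.5) in a few lines. No result of [1] or [5] is assumed.

The use of sign inequalities is not new. The one satisfied by the difference of two solutions underlies the Mathias–Pang approach [3, 7], and its summed form appears in the proof of [1, Theorem 2.11]. The case $w=0$ of Lemma 2.1 gives the Gabriel–Moré lemma, and our choice of $d_i$ there is a reduced form of the divided difference in [1]. What we add is the identification of $\beta(M)$ as the best constant for (1.5), and the proofs that result from it.

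We use the following notation. The symbol $\|\cdot\|$ denotes a fixed $p$-norm, $1\le p\le\infty$, and its induced matrix norm. A subscript on $\|\cdot\|$ or $\beta$ specifies $p$. Inequalities, absolute values and $q_+=\max(q,0)$ are taken componentwise, and $z\circ Mz$ means $z\circ(Mz)$. An M-matrix is a matrix with nonpositive off-diagonal entries and a nonnegative inverse. A matrix $M$ with positive diagonals is an H-matrix if its comparison matrix $\tilde M$, given by $\tilde M_{ii}=M_{ii}$ and $\tilde M_{ij}=-|M_{ij}|$ for $i\ne j$, is an M-matrix.

## 2. A sign inequality for the P-matrix LCP

In this section we characterize $\beta(M)$, estimate it for some classes of matrices, and prove the perturbation theorem.

**Lemma 2.1.** *Let $M$ be a P-matrix. Then $\beta(M)$ is well defined, and it is the least constant such that, for all $z,w\in R^n$,*

$$z\circ Mz\le z\circ w\quad\Longrightarrow\quad\|z\|\le\beta(M)\|w\|. \tag{2.1}$$

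*Proof.* Two real numbers $s,t$ satisfy $st\ge0$ if and only if $(1-d)s=dt$ for some $d\in[0,1]$. Indeed, if $st\ge0$, take $d=s/(s+t)$, or $d=0$ when $s=t=0$. Conversely, the equation gives $st=(1-d)s^2+dt^2\ge0$. With $s=z_i$ and $t=(w-Mz)_i$, this says

$$z\circ Mz\le z\circ w\quad\Longleftrightarrow\quad(I-D+DM)z=Dw\ \text{ for some } d\in[0,1]^n .$$

Taking $w=0$, we see from (1.1) that every $I-D+DM$ is nonsingular. Hence $\beta(M)$ is the maximum of a continuous function on a compact set. Moreover, the pairs $(z,w)$ satisfying (1.5) are exactly those with $z=(I-D+DM)^{-1}Dw$ for some $d\in[0,1]^n$. The claim now follows from the definition of the induced norm. □

Since $z=M^{-1}w$ satisfies (1.5), every P-matrix has

$$\beta(M)\ge\|M^{-1}\|. \tag{2.2}$$

For an upper bound on $\beta(M)$, it suffices to estimate $z$ in (1.5). We do this in three ways: by taking the largest component, by dividing the $i$th component by $|z_i|$, and by summing the components. These estimates are not needed for Theorem 2.5.

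**Theorem 2.2.** *If $M$ is a P-matrix, then $\beta_\infty(M)\le1/c(M)$.*

*Proof.* Under (1.5), we have $c(M)\|z\|_\infty^2\le\max_i z_i(Mz)_i\le\|z\|_\infty\|w\|_\infty$. Apply Lemma 2.1. □

**Theorem 2.3.** *If $M$ is an H-matrix with positive diagonals, then $M$ is a P-matrix and $\beta(M)\le\|\tilde M^{-1}\|$. If $M$ is an M-matrix, then $\beta(M)=\|M^{-1}\|$.*

*Proof.* Under (1.5),

$$|z_i|\,(\tilde M|z|)_i\le z_i(Mz)_i\le|z_i|\,|w_i|.$$

Thus $(\tilde M|z|)_i\le|w_i|$ when $z_i\neq0$. The same holds when $z_i=0$, since then $(\tilde M|z|)_i\le0$. Multiplying by $\tilde M^{-1}\ge0$ gives $|z|\le\tilde M^{-1}|w|$, so $\|z\|\le\|\tilde M^{-1}\|\|w\|$. The case $w=0$ is (1.1), and Lemma 2.1 yields the bound.

An M-matrix has positive diagonals, because $1=(MM^{-1})_{ii}\le M_{ii}(M^{-1})_{ii}$. Hence $\tilde M=M$, and (2.2) gives equality. □

**Theorem 2.4.** *If $S=(M+M^T)/2$ is positive definite, then $M$ is a P-matrix and $\beta_2(M)\le\|S^{-1}\|_2$. If in addition $M$ is symmetric, then $\beta_2(M)=\|M^{-1}\|_2$.*

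*Proof.* Summing the components of (1.5) gives

$$\|z\|_2^2/\|S^{-1}\|_2\le z^TSz=z^TMz\le z^Tw\le\|z\|_2\|w\|_2 .$$

The case $w=0$ is (1.1). Lemma 2.1 gives the bound, and (2.2) gives equality when $M=S$. □

We now come to the main theorem.

**Theorem 2.5** (Chen and Xiang [1, Theorem 2.8]). *Let $M$ be a P-matrix, let $0\le\eta<1$, and define $\mathcal M$ and $\alpha$ by (1.2).*

(i) *For all $q,b\in R^n$,*
$$\|x(M,q)-x(M,b)\|\le\beta(M)\|q-b\|.$$

(ii) *Each $A\in\mathcal M$ is a P-matrix, and for all $A,B\in\mathcal M$ and $q,b\in R^n$,*
$$\|x(A,q)-x(B,b)\|\le\alpha^2\|(-b)_+\|\,\|A-B\|+\alpha\|q-b\|.$$

*Proof.* Let $A\in\mathcal M$. If $z\circ Az\le z\circ w$, then $z\circ Mz\le z\circ(w+(M-A)z)$, and (2.1) gives $\|z\|\le\beta(M)\|w\|+\eta\|z\|$. Therefore

$$z\circ Az\le z\circ w\quad\Longrightarrow\quad\|z\|\le\alpha\|w\|. \tag{2.3}$$

With $w=0$, this shows by (1.1) that $A$ is a P-matrix.

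Now let $A,B\in\mathcal M$, $x=x(A,q)$ and $y=x(B,b)$. By complementarity,

$$(x-y)\circ(Ax+q-By-b)=-x\circ(By+b)-y\circ(Ax+q)\le0$$

and $y\circ By=y\circ(-b)$. Since $y\ge0$, we obtain the two sign inequalities

$$(x-y)\circ A(x-y)\le(x-y)\circ\big((B-A)y+b-q\big),\qquad y\circ By\le y\circ(-b)_+ .$$

Applying (2.3) to $A$ and to $B$ gives

$$\|x-y\|\le\alpha\big(\|A-B\|\,\|y\|+\|q-b\|\big),\qquad\|y\|\le\alpha\|(-b)_+\|. \tag{2.4}$$

This proves (ii). Statement (i) is the case $\eta=0$, $A=B=M$. □

Replacing $\beta(M)$ in (1.2) by an upper bound shrinks $\mathcal M$ and increases $\alpha$. Hence Theorems 2.3–2.5 also give the perturbation inequalities in Corollaries 2.9 and 2.10 and Theorem 2.11 of [1]. In particular, the inequalities for nonsymmetric positive definite matrices need no separate proof.

## 3. Relative perturbation bounds for the LCP

The relative bound is a consequence of (2.4). The lower estimate of $\|x\|$ used below is the one in [1].

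**Theorem 3.1** (Chen and Xiang [1, Theorem 3.1]). *Let $M$ be a P-matrix and let $(-q)_+\ne0$. Assume that*

$$\|\Delta M\|\le\epsilon\|M\|,\qquad\|\Delta q\|\le\epsilon\|(-q)_+\|,\qquad\eta:=\epsilon\beta(M)\|M\|<1 .$$

*Then $M+\Delta M$ is a P-matrix, and the solutions $x=x(M,q)$ and $y=x(M+\Delta M,q+\Delta q)$ satisfy*

$$\frac{\|y-x\|}{\|x\|}\le\frac{2\epsilon}{1-\eta}\,\beta(M)\|M\| .$$

*Proof.* The matrix $M+\Delta M$ lies in $\mathcal M$, so it is a P-matrix. Feasibility of $x$ gives $(-q)_+\le|Mx|$, whence $0<\|(-q)_+\|\le\|M\|\|x\|$. The first inequality of (2.4), with $(A,q)$ replaced by $(M+\Delta M,q+\Delta q)$ and $(B,b)$ by $(M,q)$, now yields

$$\|y-x\|\le\alpha\big(\|\Delta M\|\|x\|+\|\Delta q\|\big)\le2\epsilon\alpha\|M\|\|x\| .\qquad\square$$

## 4. Final remark

The sign inequality also shows that neither the constant in (1.3) nor the condition $\eta<1$ can be improved. Let $M$ be a P-matrix. Since the maximum defining $\beta(M)$ is attained, the proof of Lemma 2.1 provides a pair satisfying (1.5) with $\|w\|=1$ and $\|z\|=\beta(M)>0$. Put $u=Mz-w$, so that $z\circ u\le0$.

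For the constant, take

$$q=u_+-Mz_+,\qquad b=(-u)_+-M(-z)_+ .$$

Since $z_+\circ u_+=(-z)_+\circ(-u)_+=0$, we have $x(M,q)=z_+$ and $x(M,b)=(-z)_+$. The difference of these solutions is $z$, while $b-q=w$. Thus (1.3) holds with equality.

For the condition on $\eta$, choose a vector $v$ with $v^Tz=1$ and dual norm $1/\|z\|$, and let $A=M-wv^T$. Then $\beta(M)\|M-A\|=1$ and $z\circ Az=z\circ u\le0$, so $A$ is not a P-matrix. Together with Theorem 2.5, this shows that $1/\beta(M)$ is the distance from $M$ to the set of matrices that are not P-matrices.

We claim no priority for these two sharpness statements. Lipschitz constants of solution functions of the LCP are studied further in [2], and the radius of stability of the P-matrix property is studied in [6].
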